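\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=15.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Sampling Cost of Testing an Angular Power Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One realization of an isotropic Gaussian field on $\Sd$, $d\ge2$, with spectrum comparable to $\ell^{-\alpha}$, $\alpha>d$, is observed with or without Gaussian noise at points chosen by the statistician. We test a given spectrum against alternatives whose flexible-needlet band powers differ from it in mean square, over about $R$ bands at multipoles of order $S$. For effective sample sizes up to $R^{(d+1)/2}$, we find the minimax separation, optimized over the design, up to powers of $\log S$. The critical sample size is $R^{d/2+1/4}$ for deterministic designs and $R^{d/2+1/(4d+2)}$ for random ones. Sequential designs improve on the separation of random ones by at most a power of $\log S$. For single multipoles on $\mathbb S^2$ without noise, the critical sizes are $S^{5/4}$ and $S^{11/10}$, whereas a needlet cubature grid has about $S^2$ points.
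\end{abstract}

\begin{itemize}
\item \textbf{Keywords and Phrases:} Flexible-bandwidth needlets, spherical random fields, minimax testing, optimal design, spherical means.
\item \textbf{AMS Classification:} 62M15; 62M40, 62G10, 62K05, 42C40.
\end{itemize}

\section{Introduction}

Models for spherical data, in Cosmology and elsewhere, are usually checked through their angular power spectrum, and often a single realization is all that is available. Needlets \cite{npw,bkmp} are a standard tool for this task. Durastanti, Marinucci and Todino \cite{dmt} introduced needlets with much narrower multipole windows. They proved localization and uncorrelation bounds which allow for oscillating spectra, and derived from them a goodness-of-fit test based on a subsample of needlet coefficients.

That test takes the map as given. Since narrower windows are less localized, a finer frequency resolution must require more data. We ask how many measurements are needed to test a spectrum at a prescribed resolution, and where they should be taken.

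Consider bands of width $\Delta$ at multipoles of order $S$, and put $R=S/\Delta$. The localization bound of \cite{dmt} suggests sampling a cap of radius $1/\Delta$ at spacing $1/S$, which takes about $R^d$ points. We show that far fewer points suffice, and we identify the optimal exponents. The best designs are far from uniform: they consist of thin slabs, placed at random across one great circle.

\subsection{Background and Notation}

Let $d\ge2$, let $\sigma$ be the uniform probability on $\Sd$, and let $\theta(x,z)$ be the geodesic distance. The spherical harmonics of degree $\ell$ span a space of dimension $N_{\ell;d}\asymp(1+\ell)^{d-1}$. Its reproducing kernel in $L^2(\sigma)$ is $Z_\ell=N_{\ell;d}\,\phi_\ell(\theta)$, where $\phi_\ell$ is a Gegenbauer polynomial in $\cos\theta$ and $\phi_\ell(0)=1$. We consider a centred Gaussian field $f$ with covariance $\sum_\ell C_\ell Z_\ell$. The \emph{band power} associated with a window $b_j$ is the variance of the corresponding needlet transform,
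\[
\Gamma_j(C)=\sum_\ell b_j^2(\ell)N_{\ell;d}C_\ell .
\]

We fix $\alpha>d$, $L\ge4$ and constants $L_1,L_2,\dots$. The constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, and those denoted by $c,c'$, depend only on these and on $d$, and on the order of a derivative or weight when one appears. We write $X\lessapprox Y$ if $X\lesssim(\log S)^{O(1)}Y$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm.

\subsection{Main Results}

\begin{assumption}\label{a:win}
We have $1\le\Delta\le S$, $R=S/\Delta$ and $J\ge R/L$. For $j=1,\dots,J$, the window $b_j:\mathbb R\to[0,1]$ is smooth, and
\begin{enumerate}
\item it is supported in an interval $\Lambda_j\subset[S,LS]$ of length at most $L\Delta$, and no point belongs to more than $L$ of these intervals;
\item $|b_j^{(r)}|\le L_r\Delta^{-r}$ for all $r\ge1$;
\item $\sum_\ell b_j^2(\ell)\ge\Delta/L$.
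\end{enumerate}
\end{assumption}

This covers the windows of \cite{dmt} with integer scales whose spacings are comparable to $\Delta$. In particular it covers single multipoles, with $\Delta=1$. Note that $J\asymp R$.

\begin{assumption}\label{a:spec}
The spectrum belongs to the class $\mathcal C$ of sequences $C_\ell=g(\ell)(1+\ell)^{-\alpha}$ with $1/L\le g\le L$. The null spectrum $C^0$ has this form with $2/L\le g^0\le L/2$.
\end{assumption}

No smoothness of $g$ or $g^0$ is required. We test
\begin{equation}\label{test}
C=C^0\qquad\text{against}\qquad C\in\mathcal C,\quad \frac1J\sum_{j=1}^J\Big(\frac{\Gamma_j(C)}{\Gamma_j(C^0)}-1\Big)^2\ge\eps^2 .
\end{equation}
The data are $f(x_1),\dots,f(x_n)$, each with an independent $\mathcal N(0,s^2)$ error. The level $s\ge0$ is known, and points may be repeated. We distinguish three kinds of design:
\begin{itemize}
\item \emph{fixed}: the points are deterministic;
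\item \emph{random}: they have any joint law, independent of the field and the errors;
\item \emph{sequential}: each point may depend on the earlier data and on an independent random seed.
\end{itemize}
Let $\eps_\fix\ge\eps_\ran\ge\eps_\seq$ be the infima of those $\eps$ for which some design of the given kind admits a test of level $1/4$ with power at least $3/4$ at every alternative in \eqref{test}. These probabilities include the randomness of the design. Define the \emph{effective sample size} and two rates by
\[
N=\frac{n}{1+s^2S^{\alpha-d}},\qquad
\psi_\fix=\frac{\sqrt R}{N}\cdot\frac{R^d}{N},\qquad
\psi_\ran=\frac{\sqrt R}{N}\Big(\frac{R^d}{N}\Big)^{\frac d{d+1}} .
\]
Throughout the paper $R\ge R_0$, where $R_0$ is a large constant.

\begin{theorem}[Lower bounds]\label{t:low}
Under Assumptions \ref{a:win} and \ref{a:spec}, for $1\le N\le R^d$,
\[
\eps_\fix^2\gtrsim\min\Big\{1,\frac{\psi_\fix}{\log S}\Big\},\quad
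\eps_\ran^2\gtrsim\min\Big\{1,\frac{\psi_\ran}{\log S}\Big\},\quad
\eps_\seq^2\gtrsim\frac1{\log^2S}\min\Big\{1,\frac{\psi_\ran}{\log S}\Big\}.
\]
\end{theorem}

\begin{theorem}[Upper bounds]\label{t:up}
Under Assumptions \ref{a:win} and \ref{a:spec}, for $1\le N\le R^{(d+1)/2}$,
\[
\eps_\fix^2\lessapprox\min\{1,\psi_\fix\},\qquad \eps_\seq^2\le\eps_\ran^2\lessapprox\min\{1,\psi_\ran\}.
\]
\end{theorem}

In this range, all three separations are therefore determined up to powers of $\log S$, uniformly in the bandwidth and the noise level.

\subsection{Discussion}

\begin{itemize}
\item The exponents have a heuristic explanation. Measure lengths in units of $1/S$. A generic alternative changes the correlation at each distance of order $R$ by about $\eps R^{-d/2}$. If the $N^2$ pairs of points share $q$ unit intervals of distances, a chi-square test succeeds when $\eps^2N^2/R^d\gg\sqrt q$. A fixed design must cover most distances, so $q\asymp R$. A random design can bet on a few of them. Two facing slabs of thickness $q$ and width $\sqrt{Rq}$ realize only $O(q)$ distances and hold $N=q(Rq)^{(d-1)/2}$ separated points, and this gives $\psi_\ran$. Such slabs are extremal for the $L^{(d+1)/d}\to L^{d+1}$ inequality for spherical means \cite{str,lit}, which is why no other geometry does better.

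\item The tests work long before any band power can be measured. By the first bound in Proposition \ref{p:info}, if $N=o(R^{(d+1)/2})$ then no fixed or random design estimates a given $\Gamma_j$ with vanishing relative error.

\item Needlet spectral estimation under a given mask is studied in \cite{fg}. Minimax estimation from a given region is studied in \cite{rates}, where the distribution of distances in the region also plays a role. In Cosmology, survey geometries are compared through Fisher matrices and analytic approximations; see \cite{teg} for the size and shape of a map and \cite{pay} for sparse sampling. For Toeplitz covariances with independent replicates, \cite{bz} treats minimax testing from complete vectors and \cite{elmm} treats estimation from selected entries. We know of no earlier result on \eqref{test} that is optimal over the sampling locations.

\item Several ideas are borrowed. The lower bounds use Ingster's mixture method \cite{is}. A gap between deterministic and randomized schemes is known in distributed testing of discrete distributions \cite{act}, and from there we take the device of placing the prior on the least informative directions. The product of an operator norm and a trace, which governs Lemma \ref{l:chi}, appears in \cite{aclst}. Lemma \ref{l:seq} is close in spirit to Fourier growth bounds for decision trees \cite{tal,ssw}. Prewhitening by finite differences is classical \cite{il}, and so is the dyadic division of a sampling budget \cite{lev}.

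\item We have not optimized the logarithms, and we make no claim of sharpness for $N>R^{(d+1)/2}$.
\end{itemize}

\subsection{Some Applications}

Solving the two theorems for $n$ gives the sampling cost.

\begin{corollary}
Under Assumptions \ref{a:win} and \ref{a:spec}, let $R\ge S^\beta$ for a fixed $\beta\in(0,1]$, and let $S$ be large. There is a constant $\eps_0>0$ such that, for $R^{-1/5}\le\eps\le\eps_0$, the least number of observations needed for \eqref{test} is, up to powers of $\log S$,
\[
(1+s^2S^{\alpha-d})\times
\begin{cases}
R^{\frac d2+\frac14}\,\eps^{-1}&\text{for fixed designs,}\\[2pt]
R^{\frac d2+\frac1{4d+2}}\,\eps^{-\frac{2d+2}{2d+1}}&\text{for random designs.}
\end{cases}
\]
If moreover $\eps\le\eps_0/\log S$, the second formula also holds for sequential designs.
\end{corollary}

The spectra of \cite{dmt} satisfy $g^{(r)}(u)=O(u^{-(1-\beta)r})$. For $0<\beta<1$ their oscillations are resolved by $\Delta=S^{1-\beta}$, that is, by $R=S^\beta$. On $\mathbb S^2$, without noise and for a small fixed $\eps$, the cost is then $S^{5\beta/4}$ for fixed designs and $S^{11\beta/10}$ for random ones, up to logarithms. The perturbations of $g^0$ used in our lower bounds have $r$-th derivatives $O(\Delta^{-r})$, so they obey the same regularity condition.

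\subsection{Plan of the Paper}

Section \ref{s:loc} contains the kernel estimates. Theorem \ref{t:low} is proved in Section \ref{s:low} and Theorem \ref{t:up} in Section \ref{s:up}. The Appendix constructs the local filter on which the tests are based.

\section{Localization Properties}\label{s:loc}

From now on $\Sd$ carries the measure $dx=S^d\sigma(dx)$, so that a cap of radius $1/S$ has volume of order one. The zonal kernel with multiplier $w$ is $B=S^{-d}\sum_\ell w(\ell)Z_\ell$. For zonal kernels we write $\langle B,B'\rangle=\int B(x,z)B'(x,z)\,dz$, so that
\[
\|B\|_2^2=S^{-d}\sum_\ell w(\ell)^2N_{\ell;d}.
\]

We use two classical facts \cite{sz}. The first is
\begin{equation}\label{geg}
|\phi_\ell(\theta)|\lesssim(1+\ell\sin\theta)^{-(d-1)/2}.
\end{equation}
The second is the Mehler--Dirichlet formula
\begin{equation}\label{meh}
\phi_\ell(\theta)=\int_{-1}^1\cos\big((\ell+\tfrac{d-1}2)\theta u\big)\,\mathfrak m_\theta(du).
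\end{equation}
Here $\mathfrak m_\theta$ is a positive measure which converges, as $\theta\to0$, to the law $\mathfrak m_0$ of one coordinate of a uniform point of $\mathbb S^{d-1}$. For $\theta=O(1/S)$, formula \eqref{meh} extends $\phi_\ell(\theta)$ to real $\ell$, with $r$-th derivative $O(S^{-r})$.

We call $B$ a \emph{band kernel} if its multiplier is a smooth function, supported in an interval of length $O(\Delta)$ inside $[S/2,2LS]$, whose $r$-th derivative is $O(\Delta^{-r})$ for every $r\ge0$. The next lemma uses the difference operator of \cite[Section 2]{dmt}.

\begin{lemma}\label{l:loc}
If $B$ is a band kernel, so are $B\cos\theta$ and $\Delta^2(1-\cos\theta)B$, and the support of the multiplier grows by at most $1$ on each side. If $B_j$ are band kernels with multipliers supported in $\Lambda_j$, then for each fixed $k$ and all $\zeta\in\mathbb R^J$,
\begin{gather}
|B_j|\lesssim R^{-1}(1+S\sin\theta)^{-(d-1)/2}(1+\Delta\theta)^{-k},\label{pt}\\
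\Big\|(1+\Delta\theta)^k\sum_j\zeta_jB_j\Big\|_2^2\lesssim|\zeta|^2/R.\label{l2}
\end{gather}
\end{lemma}

\begin{proof}
By the three-term recurrence, the multiplier of $(\cos\theta-1)B$ is
\[
\frac{\ell\,[w(\ell+1)-2w(\ell)+w(\ell-1)]+(d-1)[w(\ell+1)-w(\ell)]}{2\ell+d-1}.
\]
Its $r$-th derivative is $O(\Delta^{-2-r})$, because $\Delta\le S$. This proves the first claim. Hence the kernels $(1+\Delta^2(1-\cos\theta))^kB_j$ have bounded multipliers, whose supports contain $O(\Delta)$ integers and have bounded overlap. Now \eqref{pt} follows from \eqref{geg}, and \eqref{l2} from Parseval's identity.
\end{proof}

Let $\mathcal A_\theta$ be the mean over spheres of radius $\theta$; its multiplier is $\phi_\ell(\theta)$. Call a function $a$ \emph{admissible} if $0\le a\le2$ and $\int a\lesssim N$. We need the following form of the Strichartz--Littman inequality.

\begin{lemma}\label{l:mean}
If $a$ is admissible and $0<\theta<\pi$, then
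\[
\int a\,\mathcal A_\theta a\lesssim N^{\frac{2d}{d+1}}(S\sin\theta)^{-\frac{d(d-1)}{d+1}}.
\]
\end{lemma}

\begin{proof}
Put $r=S\sin\theta$. If $N\ge r^d$, the trivial bound $O(N)$ suffices. Otherwise
\[
\lambda=S\,r^{(d-1)/(d+1)}N^{-2/(d+1)}\ge S/r\ge1 .
\]
Let $V_\lambda$ have multiplier $\chi(\ell/\lambda)$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[0,1]$. By \cite{npw},
\[
|V_\lambda(x,z)|\lesssim(\lambda/S)^d(1+\lambda\theta(x,z))^{-d-1}.
\]
A cap of radius $u$ contains a fraction $O((u/\sin\theta)^{d-1})$ of any sphere of radius $\theta$. Summing over dyadic $u\ge1/\lambda$, the kernel of $\mathcal A_\theta V_\lambda$ is $O(\lambda S^{-1}r^{1-d})$. By \eqref{geg}, $\|\mathcal A_\theta(\Id-V_\lambda)\|\lesssim(\lambda r/S)^{-(d-1)/2}$. Thus
\[
\int a\,\mathcal A_\theta a\lesssim N^2\lambda S^{-1}r^{1-d}+N(\lambda r/S)^{-(d-1)/2},
\]
and both terms equal the stated bound.
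\end{proof}

\section{Lower Bounds}\label{s:low}

\subsection{The Alternatives and a Dominating Experiment}

Let $\Theta\ge0$ be a smooth zonal bump at scale $1/S$, with integral $1$ and support in $\theta\le c/S$. Then $\|\Theta\|_2\asymp1$. For small $c$, formula \eqref{meh} shows that its multiplier $\tau$ satisfies $\tau\ge1/2$ on $[0,2LS]$ and $\tau^{(r)}=O(S^{-r})$. Integration by parts with the Laplacian gives $\tau(\ell)^2\lesssim(1+\ell/S)^{-\alpha}$.

Let $B_j$ have multiplier $b_j^2\tau^2$, and put
\[
H_j=(\Delta\sin\theta)^{2d}B_j .
\]
Both are band kernels. By Assumption \ref{a:win}, $\|B_j\|_2^2\gtrsim1/R$. By \eqref{pt}, the region $\Delta\sin\theta\le u$ contributes only $O(u/R)$ to this integral. Taking $u$ to be a small constant, we get
\begin{equation}\label{sep}
\langle B_j,H_j\rangle\gtrsim1/R .
\end{equation}
Each $\Lambda_j$ is within distance $4d$ of $O(1)$ others. We may therefore select a set $\mathcal J$ of $\asymp R$ indices whose intervals are more than $4d$ apart. For $\zeta\in\mathbb R^{\mathcal J}$ and an amplitude $0<t\le t_0$, let
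\[
H_\zeta=t\sum_{j\in\mathcal J}\zeta_jH_j,\qquad C^\zeta_\ell=C^0_\ell+c_0S^{-\alpha}\tau(\ell)^2h_\zeta(\ell),
\]
where $h_\zeta$ is the multiplier of $H_\zeta$. Choose the constants $t_0,c_0$ so small that $c_0S^{-\alpha}\tau^2\le C^0$, and that $\|H_\zeta\|\le1/4$ and $C^\zeta\in\mathcal C$ for $\zeta\in[-3,3]^{\mathcal J}$. Since $\Gamma_j(C^0)\asymp S^{d-\alpha}/R$, \eqref{sep} gives
\begin{equation}\label{sep2}
|\Gamma_j(C^\zeta)/\Gamma_j(C^0)-1|\gtrsim t|\zeta_j|,\qquad j\in\mathcal J .
\end{equation}

Let $\xi$ be a generalized Gaussian field with covariance $\Id+H_\zeta$. Let $f'$ be an independent isotropic Gaussian field with spectrum $C^0-c_0S^{-\alpha}\tau^2$. Then
\[
f(x)=\sqrt{c_0}\,S^{(d-\alpha)/2}\,\xi(\Theta(x,\cdot))+f'(x)
\]
has spectrum $C^\zeta$. We disclose $f'$ to the statistician. An observation at $x$ is then equivalent to $\xi(\Theta(x,\cdot))$ plus an error of variance $\kappa\|\Theta\|_2^2$, where $\kappa\asymp s^2S^{\alpha-d}$.

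Partition $\Sd$ into the Voronoi cells $Q$ of a maximal $1/S$-separated set. Let $W(u)$, $0\le u\le1$, be a cylindrical Brownian bridge from $0$ to $\xi$. Under the null hypothesis, its restrictions $W^Q$ to the cells are independent cylindrical Brownian motions.

Given $\xi$, the process $(1+r)W(r/(1+r))$ is $r\xi$ plus a Brownian motion. To produce an observation at $x$, advance $r$ by $1/\kappa$ in the $O(1)$ cells which meet the support of $\Theta(x,\cdot)$, and pair the increments with $\kappa\Theta(x,\cdot)$. If $s=0$, run these cells to $u=1$ instead. Each observation thus advances $O(1)$ of the $u$-clocks by at most $\min\{1,1/\kappa\}$.

Consequently, every design can be simulated by following each $W^Q$ up to a time $a_Q\le1$, where $a=\sum_Qa_Q1_Q$ is admissible. If the design is not sequential, we condition on it. The variables $W^Q(a_Q)/\sqrt{a_Q}$ with $a_Q>0$ are then sufficient, and their covariance is
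\[
\Id+A_\zeta,\qquad A_\zeta=\sqrt a\,H_\zeta\sqrt a .
\]
Likelihood ratios involve only the restrictions to the cells of polynomials of degree at most $2LS$. All computations below therefore take place in finite dimension.

\begin{proposition}\label{p:info}
For admissible $a$,
\[
\|\sqrt a\,H_j\sqrt a\|_{\HS}^2\lesssim N^2R^{-d-1},\qquad
\|A_\zeta\|_{\HS}^2\lesssim t^2|\zeta|^2N^{\frac{2d}{d+1}}R^{-\frac{d^2+1}{d+1}} .
\]
\end{proposition}

\begin{proof}
Since $S\sin\theta=R\,\Delta\sin\theta$, \eqref{pt} gives $|H_j|\lesssim R^{-(d+1)/2}$. This proves the first bound. For the second, put $k=d(d-1)/(d+1)\le4d$. Polar coordinates and Lemma \ref{l:mean} give
\[
\iint a(x)a(z)H_\zeta(x,z)^2\,dx\,dz\lesssim t^2N^{\frac{2d}{d+1}}R^{-k}\Big\|(\Delta\sin\theta)^{2d-k/2}\sum_j\zeta_jB_j\Big\|_2^2 ,
\]
and we apply \eqref{l2}.
\end{proof}

\subsection{Two Probabilistic Lemmas}

If $\zeta,\zeta'$ are independent draws from a prior, a Gaussian integration shows that the chi-square divergence of the mixture of the laws $\mathcal N(0,\Id+A_\zeta)$ from $\mathcal N(0,\Id)$ satisfies
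\begin{equation}\label{chi}
1+\chi^2=\E\det(\Id-A_\zeta A_{\zeta'})^{-1/2}.
\end{equation}

\begin{lemma}\label{l:chi}
Let $\zeta\mapsto A_\zeta$ be a linear map from a Euclidean space to symmetric matrices. Let $\gamma_\infty$ and $\gamma_1$ be the norm and the trace of the quadratic form $G(\zeta)=\|A_\zeta\|_{\HS}^2$. Let the prior be the standard Gaussian law conditioned on a symmetric convex body on which $\|A_\zeta\|\le1/2$. If $\gamma_1\le S^{O(1)}$ and $\gamma_1\gamma_\infty\le c/\log^2S$, with $c$ small enough, then $\chi^2\le1/100$.
\end{lemma}

\begin{proof}
By Caffarelli's theorem \cite{caf}, the law of $(\zeta,\zeta')$ is a $1$-Lipschitz image of a standard Gaussian law. The Maurey--Pisier inequality \cite{pis} therefore gives, for smooth $\Phi$,
\begin{equation}\label{mp}
\E e^{\Phi-\E\Phi}\le\E e^{2|\nabla\Phi|^2}.
\end{equation}
In particular $\E e^{u\cdot\zeta}\le e^{2|u|^2}$. Averaging over a Gaussian $u$, we obtain
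\begin{equation}\label{quad}
\E e^{G'(\zeta)}\le e^{8\tr G'}\quad\text{for every quadratic form $G'\ge0$ of norm at most }1/16 .
\end{equation}

Write $A=A_\zeta$, $A'=A_{\zeta'}$, and take
\[
\Phi=-\tfrac12\log\det(\Id-AA')=\sum_{k\ge1}\frac{\tr (AA')^k}{2k}.
\]
Its derivative with respect to $\zeta$ in the direction $u$ is $\frac12\tr((\Id-AA')^{-1}A_uA')$. Hence $|\nabla\Phi|^2\le\gamma_\infty(G(\zeta)+G(\zeta'))$. Since $\gamma_\infty^2\le\gamma_1\gamma_\infty$ is small, \eqref{mp} and \eqref{quad} yield
\[
\E e^\Phi\le\exp(\E\Phi+32\gamma_1\gamma_\infty).
\]

It remains to bound $\E\Phi$. By independence, $\E\tr(AA')^k$ is the scalar product of the tensor $\E A^{\otimes k}$ with a copy of itself whose $2k$ indices have been cyclically shifted. By the Cauchy--Schwarz inequality,
\[
|\E\tr(AA')^k|\le|\E A^{\otimes k}|^2=\E(\tr AA')^k .
\]
Now $\tr AA'$ is the bilinear form of $G$, and $\|G\|_{\HS}^2\le\gamma_1\gamma_\infty$. Integrating first in $\zeta$ and then using \eqref{quad}, we get $\E e^{u\tr AA'}\le2$ for $|u|\le(\gamma_1\gamma_\infty)^{-1/2}/6$. Thus
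\[
|\E\tr(AA')^k|\le\big(c'k\sqrt{\gamma_1\gamma_\infty}\big)^k .
\]
We use this for $k$ up to a large multiple of $\log S$. For larger $k$ we use $|\E\tr(AA')^k|\le4^{1-k}\E G(\zeta)\lesssim4^{-k}\gamma_1$. It follows that $\E\Phi$ is as small as we wish.
\end{proof}

The second lemma says that a sequential choice of cells costs at most a factor $O(\sqrt{\log S})$ for each degree of Wiener chaos. We work under the null hypothesis, in orthonormal coordinates each of which is supported in one cell. For a coordinate $i$ in the cell $Q$, put $a_i=a_Q$. For a homogeneous polynomial $F(w)=\sum_{\mathbf k}F_{\mathbf k}w^{\mathbf k}$ with values in a Euclidean space, define
\[
F[w,a]=\exp\Big(-\frac12\sum_ia_i\partial_i^2\Big)F(w),\qquad
\|F\|_a^2=\sum_{\mathbf k}\mathbf k!\,|F_{\mathbf k}|^2a^{\mathbf k}.
\]
Thus $F[w,a]$ is the Wick polynomial for independent Gaussian coordinates with variances $a_i$, and $\|F\|_a$ is its $L^2$ norm.

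We run the clocks one at a time, at unit speed. Let $a(u)$ be their state at total time $u$, and let $w_u=(W^Q(a_Q(u)))_Q$. This is a continuous martingale with bracket $\operatorname{diag}(a(u))$. Denote the final values by $w_*$ and $a_*$.

\begin{lemma}\label{l:seq}
For any sequential design and any $F$ of degree $k\le S^{d+1}$,
\[
\E\big|F[w_*,a_*]\big|\le(c'\log S)^{k/2}\sup_a\|F\|_a ,
\]
where the supremum is over admissible functions $a$ which are constant on cells.
\end{lemma}

\begin{proof}
Put $\eta=S^{-d}$ and $p=\log S$, and define
\[
X_u=F[w_u,a(u)],\qquad V_u=\|F\|_{a(u)+\eta}^2,\qquad r(F)=\sup_u|X_u|/\sqrt{V_u},
\]
with $r(0)=0$. Let $r_k$ be the supremum of $\|r(F)\|_{L^p}$ over all vector-valued $F$ of degree $k$. Then $r_0=1$, and $a_*+\eta$ is admissible. It suffices to prove that $r_k\lesssim\sqrt p\,r_{k-1}$.

Let $\nabla_QF$ be the gradient of $F$ in the coordinates of $Q$. By It\^o's formula, $X$ is a continuous martingale starting from $0$. While the clock of $Q$ runs,
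\[
d\langle X\rangle_u=\big|(\nabla_QF)[w_u,a(u)]\big|^2du,\qquad dV_u=\|\nabla_QF\|_{a(u)+\eta}^2\,du .
\]
Hence $\langle X\rangle_u\le Z^2V_u$, where $Z=\max_Qr(\nabla_QF)$. There are $O(S^d)$ cells and $S^{1/p}=e$, so $\|Z\|_{L^p}\lesssim r_{k-1}$.

For continuous martingales in any dimension and $p\ge2$, one has
\[
\|\sup_u|X_u|\|_{L^p}\lesssim\sqrt p\,\|\langle X\rangle_\infty^{1/2}\|_{L^p};
\]
see \cite{dav,ks}. Let $u_j$ be the first time at which $V$ reaches $2^jV_0$, or the final time if it never does. Stopping at $u_j$ gives
\[
\Big\|\sup_{u\le u_j}|X_u|\Big\|_{L^p}\lesssim\sqrt{p\,2^jV_0}\;r_{k-1}.
\]
On $(u_{j-1},u_j]$ we have $V_u\ge2^{j-1}V_0$. Since $V_u\le(2/\eta)^kV_0$, only $S^{O(1)}$ values of $j$ occur. The maximum over them costs another constant factor in $L^p$.
\end{proof}

\subsection{Proof of Theorem \ref{t:low}}

Our priors are standard Gaussian laws on a subspace of $\mathbb R^{\mathcal J}$ of dimension at least $|\mathcal J|/2$, conditioned on the cube $[-3,3]^{\mathcal J}$. By \v Sid\'ak's inequality \cite{sid}, the cube has Gaussian measure at least $0.99^{|\mathcal J|}$. For small $c$, the ball $|\zeta|^2\le c|\mathcal J|$ has Gaussian measure at most $2^{-|\mathcal J|}$. By \eqref{sep2}, with prior probability at least $0.9$, the spectrum $C^\zeta$ is an alternative in \eqref{test} for some fixed $\eps\asymp t$. It is thus enough to show that the mixture is within total variation distance $1/4$ of the null law.

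\emph{Random designs.} Take the whole space $\mathbb R^{\mathcal J}$. By Proposition \ref{p:info}, for every admissible $a$,
\[
\gamma_1\lesssim t^2N^2R^{-d},\qquad \gamma_\infty\lesssim t^2N^{\frac{2d}{d+1}}R^{-\frac{d^2+1}{d+1}},\qquad\text{so}\quad\gamma_1\gamma_\infty\lesssim t^4/\psi_\ran^2 .
\]
Lemma \ref{l:chi} applies with $t^2=t_1^2:=c\min\{1,\psi_\ran/\log S\}$. The prior does not depend on the design, so we may average over the design.

\emph{Fixed designs.} Now the prior may depend on $a$. Take the span of the eigenvectors of $G$ with the $\lceil|\mathcal J|/2\rceil$ smallest eigenvalues. These eigenvalues are at most $2\tr G/|\mathcal J|$. Hence $\gamma_1\gamma_\infty\lesssim t^4N^4R^{-2d-1}=t^4/\psi_\fix^2$, and Lemma \ref{l:chi} applies with $t^2=c\min\{1,\psi_\fix/\log S\}$.

\emph{Sequential designs.} Use the prior of the random case, with amplitude $t=t_1/\omega$, where $\omega$ is a large multiple of $\log S$. The likelihood ratio of the mixture, as a function of $\xi$, has the chaos expansion $\sum_kF_k[\xi,1]$. Here $F_k$ is the part of degree $k$ of
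\[
w\longmapsto\E_\zeta\exp\big(\tfrac12\,w\cdot H_\zeta w\big).
\]
Under the null hypothesis and given the data, $\xi$ is Gaussian with mean $w_*$ and covariance $\operatorname{diag}(1-a_*)$. The likelihood ratio of the data is therefore $\sum_kF_k[w_*,a_*]$.

Multiplying $t$ by $\omega$ multiplies $F_k$ by $\omega^{k/2}$. By \eqref{chi} and the random case, for every admissible $a$,
\[
\sum_k\omega^k\|F_k\|_a^2=\E\det(\Id-\omega^2A_\zeta A_{\zeta'})^{-1/2}\le2 .
\]
By Lemma \ref{l:seq}, the terms with $1\le k\le S^{d+1}$ have total $L^1$ norm at most
\[
\sqrt2\sum_{k\ge1}(c'\log S/\omega)^{k/2}\le1/10 .
\]
For $a\equiv1$ the same series is at most $e^{O(S^d)}$, because $\|\omega H_\zeta\|\le1/4$ and $H_\zeta$ has rank $O(S^d)$. Conditional expectation is a contraction, so the sum of the remaining terms has squared $L^2$ norm at most $\omega^{-S^{d+1}}e^{O(S^d)}\le1/100$. The likelihood ratio is thus within $1/5$ of $1$ in $L^1$, which completes the proof.\qed

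\section{Upper Bounds}\label{s:up}

\subsection{From Band Powers to Distances}

Let $\mathbb T$ be the unit tangent bundle of $\Sd$, with its invariant measure $dv$ of total mass $S^d$. Distances between tangent vectors are those between their base points. The following lemma is proved in the Appendix.

\begin{lemma}\label{l:filter}
There is a field $y(v)$, $v\in\mathbb T$, each value of which is a fixed linear combination of $O(1)$ values of $f$, with the following properties.
\begin{enumerate}
\item With $O(1+s^2S^{\alpha-d})$ observations one obtains a \emph{reading} $\hat y(v)$, equal to $y(v)$ plus an independent Gaussian error of variance $O(1)$.
\item The covariance of $y$ is $K_C=\sum_\ell g(\ell)K_\ell$. The $K_\ell$ are rotation-invariant kernels of mutually orthogonal projections in $L^2(\mathbb T)$, multiplied by numbers $0\le\lambda_\ell\lesssim1$. Moreover, for all $\theta$,
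\begin{equation}\label{dec}
\sum_\ell\ \sup_{|\theta(v,v')-\theta|\le1/S}|K_\ell(v,v')|\lesssim(1+S\sin\theta)^{-(d-1)/2}.
\end{equation}
\item The average $\bar K_C$ of $K_C$ over both directions has multiplier $S^\alpha\mu(\ell)^2C_\ell$, where $\mu\asymp1$ and $\mu^{(r)}=O(S^{-r})$ on $[S,LS]$.
\end{enumerate}
\end{lemma}

In particular $K_C(v,v)$, $\|K_C\|$ and $\int K_C(v,v')^2dv'$ are $O(1)$. Put $D=\bar K_C-\bar K_{C^0}$, so that $\|D\|_2\lesssim1$.

Divide $[0,\pi]$ into equal dyadic \emph{bins} $I$, with centres $\theta_I$ and length between $1/(2S)$ and $1/S$. The volume of $\{z:\theta(x,z)\in I\}$ is
\[
\vol(I)\asymp(1+S\sin\theta_I)^{d-1},\qquad\text{and hence}\qquad\sum_I\vol(I)^{-1}\lesssim\log S .
\]
For integers $i\ge0$, set $e_{I,i}(\theta)=\vol(I)^{-1/2}(S(\theta-\theta_I))^i1_I(\theta)$.

\begin{lemma}\label{l:dist}
Let $C$ be an alternative in \eqref{test}, with $\eps\ge1/S$. There are an integer $i\le\log S$ and a radius $\rho\ge1/\Delta$ of the form $\pi2^{-j}$, $j\ge0$, such that
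\[
\sum_{I\subset[0,\rho]}\langle D,e_{I,i}\rangle^2\gtrsim\eps^2(\Delta\rho)^{d+1}.
\]
\end{lemma}

\begin{proof}
Let $\Psi_j$ be the band kernel with multiplier $b_j^2/\mu^2$. Then
\[
\langle D,\Psi_j\rangle=S^{\alpha-d}(\Gamma_j(C)-\Gamma_j(C^0)),
\]
so $\sum_j\langle D,\Psi_j\rangle^2\gtrsim\eps^2/R$. For a suitable unit vector $\zeta$, the kernel $\Phi=\sqrt R\sum_j\zeta_j\Psi_j$ thus satisfies $\langle D,\Phi\rangle\gtrsim\eps$.

Put $\varpi(\theta)=(1+S|\sin\theta|)^{d-1}(1+\Delta|\theta|)^{2d+2}$. Using \eqref{l2} where $S|\sin\theta|\ge1$ and \eqref{pt} elsewhere, we find $S\int_{-\pi}^\pi\varpi\Phi^2d\theta\lesssim1$.

Now $\Phi$ is a trigonometric polynomial of degree $O(S)$. It is reproduced by convolution with a smooth cutoff kernel, whose $i$-th derivative is $O(e^{O(i)}S^{i+1}(1+S|\theta|)^{-k})$ for any fixed $k$. Also $\varpi(\theta)\lesssim\varpi(\theta')(1+S|\theta-\theta'|)^{3d+1}$, with distances taken on the circle. The Cauchy--Schwarz inequality gives
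\[
\sum_I\varpi(\theta_I)\,|S^{-i}\Phi^{(i)}(\theta_I)|^2\lesssim e^{O(i)} .
\]
Expand $\Phi$ in its Taylor series on each bin, and group the bins dyadically. This yields
\[
\eps\lesssim\sum_{i\ge0}\frac{e^{O(i)}}{i!}\sum_\rho(\Delta\rho)^{-d-1}\Big(\sum_{I\subset[0,\rho]}\langle D,e_{I,i}\rangle^2\Big)^{1/2}.
\]
The innermost sum is at most $\|D\|_2^2$, so the terms with $i>\log S$ contribute $O(S^{-2})$. Since $\sum_\rho(\Delta\rho)^{-(d+1)/2}\lesssim1$, the claim follows.
\end{proof}

We use a separate design for each of the $O(\log S)$ radii $\rho$, and on it we run tests for each $i\le\log S$. Replacing $R$ by $S\rho=R\Delta\rho\ge R$ multiplies $\psi_\fix$ and $\psi_\ran$ by at most $(\Delta\rho)^{d+1}$, and preserves the condition $N\le R^{(d+1)/2}$. Both rates are at least $1/S$ in the range of Theorem \ref{t:up}.

We may therefore fix $\rho$ and $i$, \emph{write $R$ for $S\rho$ in the rest of this section}, and put $e_I=e_{I,i}$ and $D_I=\langle D,e_I\rangle$. With $\psi$ denoting the relevant rate, it suffices to detect
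\begin{equation}\label{goal}
\mathcal E:=\sum_{I\subset[0,\rho]}D_I^2\ge(\log S)^{A_1}\psi ,
\end{equation}
where $A_1$ is a large constant, at level $1/S$ and with $O(M\log S)$ readings. Here $M=\lfloor cN/\log^2S\rfloor$ with $c$ small. Since $\mathcal E\lesssim1$, \eqref{goal} can only hold if $M\ge2R^{d/2}$, which we now assume.

\subsection{A Pair of Slabs}

Write the points of $\Sd\subset\mathbb C\times\mathbb R^{d-1}$ as $x=(\sqrt{1-|x^\perp|^2}\,e^{\mathrm i\varphi},x^\perp)$. Let $\delta\le\delta_0$, where $\delta_0$ is a small constant and both $\delta^{-2}$ and $\delta_0^{-2}$ are powers of two. Divide $[0,\rho]$ into \emph{blocks}
\[
\mathcal B_k=[k\rho\delta^2,(k+1)\rho\delta^2],\qquad0\le k<\delta^{-2}.
\]
We suppose that each block consists of $q\ge1$ bins; then $q\asymp R\delta^2$. With longitudes taken modulo $2\pi$, define the slabs
\[
P_j=\{|x^\perp|\le\rho\delta,\ |\varphi-j\rho\delta^2|\le\rho\delta^2\}.
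\]
Let $P_j^+$ be the same set with both bounds multiplied by a large constant. All these slabs have volume of order $V=R^d\delta^{d+1}$.

Fix $j$ and a block $\mathcal B=\mathcal B_k$. At $x\in P_j$, consider the cap of directions, centred at the eastward one, which has normalized measure $\delta^{d-1}$. Let $\Omega$ be the set of pairs $(x,z)$ such that $x\in P_j$, $\theta(x,z)\in\mathcal B$, and the geodesic from $x$ to $z$ starts in this cap.

Along such a geodesic $x\cos\theta+u\sin\theta$ we have $|u^\perp|\lesssim\delta$. The transversal coordinate is thus $O(\rho\delta)$, and its derivative is $O(\delta)$. As the speed is one, $\dot\varphi=1+O(\delta^2)$. It follows that $z\in P_{j+k}^+$, and that the geodesic arrives at $z$ within an angle $O(\delta)$ of east.

Draw independently $m$ uniform tangent vectors $v_a$ over $P_j$ and $m$ uniform tangent vectors $v_b^+$ over $P_{j+k}^+$. For $I\subset\mathcal B$ put
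\[
U_I=\sum_{a,b=1}^mA_I(a,b)\,\hat y(v_a)\hat y(v_b^+),\qquad
A_I(a,b)=\frac{|P_{j+k}^+|}{m^2\delta^{d-1}}\,(1_\Omega e_I)(v_a,v_b^+).
\]
Let $\E_C$ denote expectation given the design, and let $\hat D_I=\E_CU_I-\E_{C^0}U_I$. In polar coordinates about $v_a$, one sees that the mean of $\hat D_I$ over the design is exactly $D_I$.

Let $U_I',A_I',\hat D_I'$ come from an independent copy of the design, moved by an independent uniform rotation. The field is the same for both copies. We reject when
\begin{equation}\label{rule}
T:=\sum_{I\subset\mathcal B}(U_I-\E_{C^0}U_I)(U_I'-\E_{C^0}U_I')>(\log S)^3(\E_{C^0}T^2)^{1/2}.
\end{equation}
Given the design, $T$ is a Gaussian polynomial of degree four. By hypercontractivity, its conditional level is $O(\exp(-c\log^{3/2}S))\le S^{-10}$.

Set
\[
\nu=\frac{V}{m^2\delta^{d-1}}=\frac{R^d\delta^2}{m^2},\qquad p_I=\frac{\delta^{d-1}\vol(I)}{V}=\frac{\vol(I)}{m^2\nu}.
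\]
The matrices $A_I$ have disjoint supports. By the geometry above,
\begin{equation}\label{ent}
A_I(a,b)^2\lesssim\frac{\nu^2}{\vol(I)},\qquad
\mathbb P(A_I(a,b)\ne0\mid v_a)\lesssim p_I,\qquad\sum_{I\subset\mathcal B}p_I\lesssim1 ,
\end{equation}
and the second bound also holds given $v_b^+$.

\begin{proposition}\label{p:pair}
Suppose that $\nu\le1$, $m\lesssim V$ and $m\le R^{(d+1)/2}$. For a large constant $A_2$, consider the condition
\begin{equation}\label{sig}
\mathcal E_{\mathcal B}:=\sum_{I\subset\mathcal B}D_I^2\ge(\log S)^{A_2}\nu\sqrt q .
\end{equation}
\begin{enumerate}
\item[(a)] If $C\in\mathcal C$ satisfies \eqref{sig}, the test \eqref{rule} rejects with probability at least $0.9$.
\item[(b)] If $\delta=\delta_0$, there is one realization of the design for which the conclusion of (a) holds conditionally, for all $C\in\mathcal C$ and $i\le\log S$ satisfying \eqref{sig}.
\end{enumerate}
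\end{proposition}

The proof uses a consequence of the matrix Chernoff inequality \cite[Theorem 7.2.1]{tro}. Let $X_a\ge0$ be independent operators of norm at most $h\ge1$, with $\sum_a\E\tr X_a\le S^{O(1)}$. Then
\begin{equation}\label{cher}
\Big\|\sum_aX_a\Big\|\lesssim\Big\|\sum_a\E X_a\Big\|+h\log S
\end{equation}
\emph{with high probability}, that is, outside an event whose probability is any prescribed negative power of $S$. The cited bound is free of the ambient dimension, so it applies to trace-class operators.

\begin{lemma}\label{l:cher}
Let $(v_a)$ and $(v'_b)$ be two independent i.i.d.\ samples of size $m\le S^{O(1)}$. Let $X(v,v')\ge0$ be operators of trace $O(1)$, whose mean in either variable always has norm at most $p$. With high probability, all row and column sums of $X(v_a,v_b')$ have norm $\lessapprox1+mp$, and the total sum has norm $\lessapprox1+m^2p$.
\end{lemma}

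\begin{proof}
Apply \eqref{cher} to each row given $v_a$, and to each column given $v'_b$. Given the second sample, the row sums are independent. Replace by zero those which exceed the bound just obtained, and apply \eqref{cher} once more.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:pair}]
All sums over $I$ run over $I\subset\mathcal B$. Consider the following properties of the design, required for both copies:
\begin{enumerate}
\item[(i)] the covariance matrix of the readings has norm $\lessapprox1$;
\item[(ii)] $\|A_I\|_{\HS}^2\lessapprox\nu$ for each $I$, and $\sum_I\|A_I\|^2\lessapprox\nu$;
\item[(iii)] $\sum_I(\hat D_I-D_I)^2\lessapprox\nu\sqrt q$;
\item[(iv)] $\sum_I|\Cov_C(U_I,U_I')|\lessapprox\nu\sqrt q$.
\end{enumerate}

\emph{Step 1: these properties, for $C$ and $C^0$, imply the conclusion.} By (i), the joint covariance matrix of all $4m$ readings also has norm $\lessapprox1$. Put $Z=U-\E_CU$ and $Z'=U'-\E_CU'$. By (i), (ii) and the disjointness of the supports, the covariance matrix of $(Z,Z')$ has norm $\lessapprox\nu$.

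Expand $\E_C(Z\cdot Z')^2$ in cumulants. One pairing gives $(\sum_I\Cov_C(U_I,U'_I))^2$. The other two are bounded by the squared Hilbert--Schmidt norm of the covariance matrix of $(Z,Z')$, which is $\lessapprox q\nu^2$. The fourth cumulant of $(U_I,U_I',U_{I'},U_{I'}')$ is a sum of traces of products of the four matrices, interleaved with the covariance of the readings. By H\"older's inequality it is
\[
\lessapprox\|A_I\|\,\|A_I'\|\,\|A_{I'}\|_{\HS}\|A'_{I'}\|_{\HS}.
\]
By (ii) these bounds sum to $\lessapprox q\nu^2$. Altogether,
\[
\E_C(T-\hat D\cdot\hat D')^2\lessapprox\nu(|\hat D|^2+|\hat D'|^2)+q\nu^2 .
\]
For $C=C^0$ this shows that the threshold in \eqref{rule} is $\lessapprox\nu\sqrt q$. Under \eqref{sig}, (iii) gives $\hat D\cdot\hat D'\ge\mathcal E_{\mathcal B}/2$ and $|\hat D|^2+|\hat D'|^2\le4\mathcal E_{\mathcal B}$. For large $A_2$, Chebyshev's inequality gives conditional power at least $0.95$.

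\emph{Step 2: (i) and (ii) hold with high probability, for all $C$.} The covariance matrix is monotone in $g$, so for (i) we may take $g\equiv L$. Up to the reading errors, it is the Gram matrix of the vectors $y(v)$ in the Gaussian Hilbert space. These have norm $O(1)$, and $\int y(v)\otimes y(v)\,dv$ has norm $O(1)$. The sampling densities are $O(1/m)$, so \eqref{cher} gives (i).

Next apply Lemma \ref{l:cher} to the indicator of the support of $A_I$. Each row and column has $\lessapprox1+mp_I$ nonzero entries. The whole matrix has $\lessapprox m^2p_I$ of them, because $m^2p_I\gtrsim1$. By \eqref{ent} and the Schur test,
\[
\|A_I\|_{\HS}^2\lessapprox\nu,\qquad\|A_I\|^2\lessapprox\nu^2/\vol(I)+\nu p_I .
\]
Summing over $I$ proves (ii).

\emph{Step 3: (iii) and (iv) for a given $C$.} Put $K=K_C-K_{C^0}$. Then $\hat D_I=\sum_{a,b}A_I(a,b)K(v_a,v_b^+)$ is a two-sample $U$-statistic. Hoeffding's decomposition gives
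\[
\E\sum_I(\hat D_I-D_I)^2\lesssim m^2\,\E\sum_IA_I^2K^2+m^3\,\E\sum_I\big(\E[A_IK\mid v_1]^2+\E[A_IK\mid v_1^+]^2\big),
\]
where the kernels are evaluated at $(v_1,v_1^+)$. The average of $K^2$ over both directions is zonal, with integral $O(1)$. Hence the first term is $O(m^2\nu^2\delta^{d-1}/V)=O(\nu)$. By \eqref{ent} and the Cauchy--Schwarz inequality,
\[
\E[A_IK\mid v_1]^2\lesssim\nu m^{-2}\,\E[1_IK^2\mid v_1],
\]
and likewise given $v_1^+$. So the second term is $O(\nu m/V)=O(\nu)$.

For (iv), let $\tilde A_I$ be the symmetric $2m\times2m$ matrix of the form $U_I$, and let $X$ be the cross-covariance matrix of the two copies. Then
\begin{equation}\label{cross}
|\Cov_C(U_I,U_I')|=2|\tr(\tilde A_IX\tilde A_I'X^\top)|\le\|\tilde A_IX\|_{\HS}^2+\|X\tilde A_I'\|_{\HS}^2 .
\end{equation}
The random rotation makes each vector of the second copy uniform on $\mathbb T$. The mean of $XX^\top$ over the rotation is therefore $2mS^{-d}$ times the kernel of the operator $K_C^2$, evaluated on the first copy. Since $K_C^2\lesssim K_C$ as operators, (i) bounds the norm of this mean by $\lessapprox mS^{-d}$. The same holds for $X^\top X$. The sum of \eqref{cross} over $I$ thus has mean $\lessapprox q\nu mS^{-d}\lesssim\nu\sqrt q$, because $m\sqrt q\lesssim R^{(d+2)/2}\lesssim S^d$. Markov's inequality now proves (a).

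\emph{Step 4: (iii) for all $C$ at once, when $\delta=\delta_0$.} Now $q\asymp R$ and $V\asymp R^d$. Since $m\le R^{(d+1)/2}$ and $d\ge2$,
\begin{equation}\label{sum}
\sum_I\frac{1+mp_I}{\vol(I)}\lessapprox1+mR^{1-d}\lesssim\sqrt R .
\end{equation}
By \eqref{ent} and Hoeffding's decomposition, the variance of $\sum_{a,b}A_I(a,b)K_\ell(v_a,v_b^+)$ is $O(\nu(1+mp_I)\sup_IK_\ell^2)$. We add the standard deviations over $\ell$ and use \eqref{dec}. This gives
\[
\E\sup_{C\in\mathcal C}(\hat D_I-D_I)^2\lesssim\nu\,\frac{1+mp_I}{\vol(I)} .
\]
By \eqref{sum}, the supremum over $C$ of the sum in (iii) has mean $\lessapprox\nu\sqrt R$.

\emph{Step 5: (iv) for all $C$ at once, when $\delta=\delta_0$.} We condition on the rotation. Put $k_\ell=K_\ell(v,v)$, and omit those $\ell$ for which it vanishes. Then $K_C(v,v')$ is the scalar product of $(g(\ell)\sqrt{k_\ell})_\ell$ with
\[
\mathbf u(v,v')=\big(K_\ell(v,v')/\sqrt{k_\ell}\big)_\ell .
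\]
Both vectors have norm $O(1)$, and $\int\mathbf u\otimes\mathbf u\,dv'=\operatorname{diag}(\lambda_\ell)$. Apply Lemma \ref{l:cher} to $\mathbf u\otimes\mathbf u$ on each of the four blocks of $X$. With high probability,
\begin{equation}\label{xhs}
\sup_{C\in\mathcal C}\|X\|_{\HS}^2\lessapprox1+m^2/V\lesssim1/\nu\lesssim R .
\end{equation}

Let $Y=\sum_I\tilde A_I^2$, so that $\sum_I\|\tilde A_IX\|_{\HS}^2=\tr(YXX^\top)$. By Step 2 and \eqref{sum}, the diagonal entries of $Y$ are $\lessapprox\nu^2\sqrt R$. By \eqref{xhs}, they contribute $\lessapprox\nu\sqrt R$. The off-diagonal part $Y^\circ$ contributes at most
\[
\|Y^\circ\|_{\HS}\|X\|\,\|X\|_{\HS}\lessapprox\|Y^\circ\|_{\HS}\sqrt R .
\]
It remains to show that $\E\|Y^\circ\|_{\HS}^2\lessapprox\nu^2$.

A nonzero entry of $Y^\circ$ corresponds to two points $x,z$ sampled from the same slab. Define
\[
h_I=\frac1{\vol(I)}\int1_I(\theta(x,x'))\,1_I(\theta(z,x'))\,dx',\qquad h=\sum_Ih_I .
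\]
Given $x$ and $z$, the entry is a sum of $m$ independent terms. By \eqref{ent},
\[
\E\|Y^\circ\|_{\HS}^2\lesssim m^2\nu^4\Big(\frac{m^2}{V^2}\,\E h^2+\frac mV\sum_I\frac{\E h_I}{\vol(I)}\Big)\lesssim\nu^2\Big(\E h^2+\frac Rm\Big),
\]
where we used $\E h_I\lesssim\vol(I)/V$. Since $\nu\le1$, we have $m\gtrsim R$.

To bound $h$, put $t=\theta(x,z)$ and use polar coordinates about $x$. Let $\theta=\theta(x,x')$, and let $u$ be the cosine of the angle at $x$ between $x'$ and $z$. Then
\[
\cos\theta(z,x')-\cos\theta=u\sin t\,\sin\theta-(1-\cos t)\cos\theta .
\]
If the two distances lie in the same bin, this quantity is $O(\rho/S)$. As a function of $\theta$ it is a sinusoid of amplitude at least $|u|\sin t$. For given $u$, this confines $\theta$ to a set of length $O(\rho/(S|u|\sin t))$. Therefore
\[
h\lesssim R\int\min\Big\{1,\frac1{S|u|\sin t}\Big\}\,\mathfrak m_0(du)\lessapprox\frac R{1+S\sin t},
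\]
and
\[
\E h^2\lessapprox R^{2-d}\int_{t\lesssim\rho}\frac{dz}{(1+S\sin t)^2}\lessapprox1 .
\]
The second copy is treated in the same way.

Finally, apply Markov's inequality in Steps 4 and 5 with an extra factor $\log^2S$, and take a union bound over $i\le\log S$. With positive probability, (i)--(iv) hold for all $C$ and $i$. This proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{t:up}}

The alternative in \eqref{test} is empty for $\eps>L^2$, so all three separations are $O(1)$. It remains to detect \eqref{goal}.

\emph{Fixed designs.} Take $\delta=\delta_0$ and $m=M$. For each of the $O(1)$ blocks, use the design of Proposition \ref{p:pair}(b). Some block has $\mathcal E_{\mathcal B}\gtrsim\mathcal E$, and
\[
\nu\sqrt q\asymp R^{d+1/2}/M^2\lessapprox\psi_\fix .
\]
So \eqref{goal} implies \eqref{sig} for this block, if $A_1$ is large enough.

\emph{Random designs.} Choose $\delta$ so that $V\asymp M$. Since $2R^{d/2}\le M\le R^{(d+1)/2}$, we have $\delta\le\delta_0$ and $q\ge1$. We do not know over how many blocks $\mathcal E$ is spread, so we use one design for each $k=1,2,4,\dots$ up to $2/\delta$.

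At level $k$, draw $10k$ indices $j$ and $10k$ indices $j'$, independently and uniformly from $\{0,\dots,\delta^{-2}-1\}$. Take $m=\lceil M/k\rceil$ readings over each of the slabs $P_j$, $P^+_{j'}$ and $P^+_{j'+\delta^{-2}}$. Do the same, with new vectors, over a randomly rotated copy of these slabs. This costs $O(M)$ readings per level. Moreover
\[
\nu\le R^d\delta^2k^2/M^2\le1 .
\]
Each of the $100k^2$ pairs $(j,j')$ supplies a test \eqref{rule} for the block with index $j'-j$ modulo $\delta^{-2}$. These indices are uniform and pairwise independent. We reject if any test at any level rejects. There are $O(S)$ tests, so the overall level is less than $1/S$.

Suppose that \eqref{goal} holds, and arrange the numbers $\mathcal E_{\mathcal B}$ in decreasing order. For some $r$, the $r$-th of them is $\gtrsim\mathcal E/(r\log S)$. Choose the level $k$ with $\delta^{-2}/r\le k^2<4\delta^{-2}/r$. Then a fraction at least $k^{-2}$ of the blocks satisfy
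\[
\mathcal E_{\mathcal B}\gtrsim k^2\delta^2\,\mathcal E/\log S .
\]
By pairwise independence and Chebyshev's inequality, one of them is tested with probability at least $0.99$. Since $\delta\asymp(M/R^d)^{1/(d+1)}$, at this level
\[
\nu\sqrt q\lesssim k^2\delta^2\,\frac{R^{d+1/2}\delta}{M^2}\asymp k^2\delta^2\,\frac{\sqrt R}{M}\Big(\frac{R^d}M\Big)^{\frac d{d+1}}\lessapprox k^2\delta^2\psi_\ran .
\]
Hence \eqref{sig} holds for that block. Applying Proposition \ref{p:pair}(a) conditionally on the indices, we find that the power is at least $0.99\cdot0.9>3/4$.\qed

\section{Appendix: Construction of the Local Filter}

\begin{proof}[Proof of Lemma \ref{l:filter}]
Fix an integer $r$ with $4r\ge\alpha$, and put $c_k=(-1)^k\binom{2r}{r+k}$ for $|k|\le r$. For a unit tangent vector $v$ at $x$, define
\[
\mathcal Df(v)=\sum_{|k|\le r}c_k\,f\Big(x\cos\frac kS+v\sin\frac kS\Big),\qquad y=S^{(\alpha-d)/2}\,\mathcal Df .
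\]
Averaging $\lceil1+s^2S^{\alpha-d}\rceil$ observations at each of these points gives property 1.

The measure $dv$ is invariant under the geodesic flow. Hence $\mathcal D^*\mathcal D$ has multiplier
\[
\sum_{k,k'}c_kc_{k'}\,\phi_\ell((k-k')/S).
\]
This is a difference of order $4r$ of a trigonometric polynomial of degree $\ell$ which is bounded by $1$. By Bernstein's inequality it is $O(\min\{1,\ell/S\}^{4r})$. Let $\Pi_\ell$ be the projection onto the harmonics of degree $\ell$. Then the operators
\[
K_\ell=S^\alpha(1+\ell)^{-\alpha}\,\mathcal D\,\Pi_\ell\,\mathcal D^*
\]
are bounded multiples of mutually orthogonal projections, and $K_C=\sum_\ell g(\ell)K_\ell$. Also $K_0=0$.

We turn to \eqref{dec}. For $\ell\ge S$, \eqref{geg} gives
\[
|K_\ell|\lesssim S^{\alpha-d}\ell^{d-1-\alpha}(1+S\sin\theta)^{-(d-1)/2}.
\]
For $1\le\ell<S$, we bound the differences by derivatives of order $2r$ in each variable. By interior elliptic estimates at scale $1/\ell$, each derivative of $Z_\ell$ costs a factor $O(\ell)$ in \eqref{geg}. Since $4r\ge\alpha$,
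\[
|K_\ell|\lesssim S^{-d}\ell^{d-1}(1+\ell\sin\theta)^{-(d-1)/2}\le S^{-d}(\ell S)^{(d-1)/2}(1+S\sin\theta)^{-(d-1)/2}.
\]
Summing over $\ell$ and using $\alpha>d$ proves \eqref{dec}, and hence property 2.

Finally, the average of $\mathcal D$ over directions has multiplier $\mu(\ell)=\sum_kc_k\phi_\ell(|k|/S)$. By \eqref{meh}, its derivatives satisfy the required bounds. Moreover, uniformly for real $\ell\in[S,LS]$,
\[
\mu(\ell)=\int\big(2-2\cos(\ell u/S)\big)^r\,\mathfrak m_0(du)+o(1)\qquad\text{as }S\to\infty .
\]
The integral is a positive continuous function of $\ell/S\in[1,L]$. This proves property 3.
\end{proof}

\end{document}
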